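\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{sectsty}
\allsectionsfont{\centering\normalfont\scshape}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newcommand{\AT}{\mathbb{A}_T}
\newcommand{\WT}{\mathbb{W}_T}
\newcommand{\lT}{\lambda_{\theta_T}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dstar}{\overset{d^*}{\rightarrow}_p}

\begin{document}

\begin{center}
{\Large A SHORT PROOF OF BOOTSTRAP VALIDITY\\[4pt]
FOR HAWKES AND GENERAL POINT PROCESSES}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Cavaliere, Lu, Rahbek and St\ae rk-\O stergaard proved that their fixed
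intensity bootstrap is valid for the maximum likelihood estimator and the
likelihood ratio test in stationary point process models. We give a short,
self-contained proof of this theorem. Each event is weighted by the reciprocal
of the intensity that generated it. The weighted events have Lebesgue measure
as compensator, whatever the bootstrap parameter, so that one law of large
numbers controls all remainders, for the original and the bootstrap sample
alike. The Hessian and the third derivatives of the log-likelihood are not
used. The proof also needs less: two derivatives of the intensity instead of
three, an envelope with a finite first moment, and no uniform lower bound on
the intensity. Under an explicit continuity condition, the argument covers the
recursive intensity bootstrap as well.

\medskip\noindent
\textsc{Keywords}: conditional intensity; fixed intensity bootstrap; Hawkes
process; maximum likelihood.
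\end{abstract}

\section{Introduction}

A point process model is usually specified through its conditional intensity,
the rate at which events arrive given the past. Leading examples are the
self-exciting process of \citet{H1971} and the duration model of
\citet{ER1998}. Likelihood theory for stationary models goes back to
\citet{O1978}; see also \citet{PT1986}, \citet{CY2017} and, for Poisson
processes, \citet{K1998}.

As the Gaussian approximation can be poor over short time spans,
\citet{CLRS2023}, henceforth CLRS, introduced the `fixed intensity bootstrap'
(FIB). It draws new events from a Poisson process whose intensity is the one
fitted to the data. Their main result, Theorem~3, states that the FIB
reproduces the limit laws of the maximum likelihood estimator (MLE) and of the
likelihood ratio statistic. The method has since been used in tests for marked
Hawkes processes \citep{BDS2024} and in goodness-of-fit tests under infill
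asymptotics \citep{KV2024}. We know of no other proof of the theorem.

The proof in CLRS differentiates the log-likelihood three times. It combines a
bootstrap version of a lemma of \citet{JR2004} on local maximizers (their
Lemma~A.1), a central limit theorem based on a higher-moment martingale
inequality (Lemma~A.2), an analysis of the score and the Hessian (Lemma~1), two
further bounds on derivatives (Lemmas~D.1 and~D.2), and a separate theory for
the original sample (Theorems~1 and~2). Derivatives of the logarithm divide by
the intensity at one parameter value, while bootstrap expectations multiply by
the intensity at another. Much of the work goes into controlling the resulting
ratios. We avoid this work through three simplifications.

The first is to treat both samples at once. Each is a counting process with
intensity $\lambda(t;\theta_T)$, where $\theta_T$ is known at time zero in a
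suitable filtration.

The second is to give an event at time $t$ the weight $1/\lambda(t;\theta_T)$.
The mean of a weighted sum then does not involve $\theta_T$. A uniform law of
large numbers follows from first moments, and it replaces all the separate
remainder estimates.

The third is to write $\log y=(y-1)-\phi(y)$, where $y$ is a ratio of
intensities. The first part is linear in the intensity. The second has a known
sign, since $\phi\geq0$, so truncating it gives an upper bound for the
log-likelihood. This bound is asymptotically quadratic, and it is exact within
distance $O(T^{-1/2})$ of $\theta_T$. Completing the square then locates the
global maximizer.

The individual devices are known. Reciprocal intensity weights were used by
\citet{SG1991}, and by \citet{BTMH2005} for residual analysis. Working with
ratios and square roots of densities, rather than with higher derivatives of
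their logarithms, goes back to \citet{LC1970}, and likelihood ratios are
truncated from below in \citet{WS1995}. We bound the information by the
inequality of \citet{G1963}, obtain uniformity from a finite net as in
\citet{J1969}, and treat the score by the exponential martingale method
\citep[Ch.~VIII]{JS2003}. The square is completed as in
\citet[proof of Theorem~5.23]{V1998}. Our contribution is to combine them, and
each is proved below in the form needed.

\subsection*{Structure of the paper}

Section~\ref{sec:model} gives the model and the assumptions, and
Section~\ref{sec:boot} recalls the FIB. The results are stated in
Section~\ref{sec:valid}, which ends with a complement on the recursive
bootstrap. Section~\ref{sec:concl} concludes. The proofs are in the Appendix;
that of the main theorem consists of Appendices~\ref{app:aux}
and~\ref{app:FIB}.

\subsection*{Notation}

We write $\lambda_\theta$ for the process $t\mapsto\lambda(t;\theta)$ and often
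omit $t$. Dots denote derivatives in $\theta$, $|\cdot|$ is the Euclidean or
operator norm, $\mathbb{I}(\cdot)$ is an indicator and $x\vee y:=\max(x,y)$.
The closed ball of radius $r$ about the true value $\theta_0$ is $B_r$. The
constant $C$ is non-random, does not depend on $t$ or $T$, and may change from
line to line. The symbols $P$, $E$, $o_p$ and $O_p$ refer to the joint law of
the data and the bootstrap draws, while $P^*$ and $E^*$ are conditional on the
data. Finally, $Z_T\dstar Z$ means that $E^*\zeta(Z_T)\to_pE\zeta(Z)$ for every
bounded continuous $\zeta$.

\section{Likelihood-based analysis}\label{sec:model}

\subsection{The model}

Let $N$ be a simple, stationary and ergodic point process on $\mathbb{R}$, with
event times $t_i$, and let $\mathcal{F}_t$ be its history on $(-\infty,t]$. For
$\theta\in\Theta\subset\mathbb{R}^d$, the model intensity $\lambda(t;\theta)$
is a predictable, time-invariant functional of the past of $N$. Thus
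$t\mapsto\lambda(t;\cdot)$ is stationary and ergodic. The
$\mathcal{F}_t$-intensity of $N$ is $\lambda(t;\theta_0)$. An example is the
exponential Hawkes model,
\begin{equation}\label{eq:hawkes}
\lambda(t;\theta)=\mu+\sum_{t_i<t}\alpha e^{-\beta(t-t_i)},
\qquad\theta=(\mu,\alpha,\beta)'.
\end{equation}
The log-likelihood on $[0,T]$ is
\[
\ell_T(\theta):=\int_0^T\log\lambda_\theta\,dN-\int_0^T\lambda_\theta\,dt .
\]
The MLE $\hat\theta_T$ is any measurable maximizer of $\ell_T$ over $\Theta$,
and $LR_T:=2(\ell_T(\hat\theta_T)-\ell_T(\theta_0))$.

\subsection{Regularity conditions}

\begin{assumption}\label{ass:main}\mbox{}

\noindent(a) $\Theta$ is compact and contains $B_{3\rho}$ for some
$\rho\in(0,1]$.

\smallskip\noindent(b) Almost surely, for all $t$, the function
$\lambda(t;\cdot)$ is strictly positive and continuous on $\Theta$, and twice
continuously differentiable on $B_{3\rho}$.

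\smallskip\noindent(c) $EF(0)<\infty$, where
\[
F(t):=\max\Big\{\sup_{\Theta}|\lambda(t;\theta)|,\
\sup_{B_{3\rho}}|\dot\lambda(t;\theta)|,\
\sup_{B_{3\rho}}|\ddot\lambda(t;\theta)|\Big\}.
\]

\noindent(d) $P(\lambda(0;\theta)\neq\lambda(0;\theta_0))>0$ for
$\theta\neq\theta_0$. With
$h_\theta:=\dot\lambda_\theta\dot\lambda_\theta'/\lambda_\theta$, the matrix
$I:=Eh_{\theta_0}(0)$ is positive definite.
\end{assumption}

That $I$ is finite follows from (a)--(c); see \eqref{eq:glaeser}.

\begin{remark}\label{rem:compare}\mbox{}

\noindent(i) \emph{The hypotheses of Theorem~3 in CLRS imply
Assumption~\ref{ass:main}.} Compactness, (b) and (d) are contained in their
Assumptions 1(a), 1(c), 2(a) and 2(b). For (c), fix $\vartheta\in\Theta$. Their
Assumption~2(c) bounds the third derivatives of $\lambda_\theta$ near
$\vartheta$ by a process $c$ with finite mean. By Taylor's formula,
$\lambda_\theta$, $|\dot\lambda_\theta|$ and $|\ddot\lambda_\theta|$ are then
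bounded near $\vartheta$ by
\[
C(\lambda_\vartheta+|\dot\lambda_\vartheta|+|\ddot\lambda_\vartheta|+c),
\]
which has finite mean by their Assumptions 1(c) and 2(a). Finitely many such
neighborhoods cover $\Theta$, and (c) follows. Here we keep the standing
conventions of CLRS: the intensity is time-invariant and uses the whole past,
as in their applications of the ergodic theorem, and $\theta_0$ is interior and
neighborhoods are convex, as in their Appendix~A.1.

\smallskip\noindent(ii) We do not need their conditions on the derivatives of
$\log\lambda_\theta$, on the variance of $h_{\theta_0}$ or on the third moment
of $\dot\lambda_\theta$. Nor do we need their requirement that $\lambda_\theta$
be bounded away from zero or have a bounded logarithmic derivative.

\smallskip\noindent(iii) For \eqref{eq:hawkes}, with
$\Theta\subset(0,\infty)^3$ and $b:=\min_\Theta\beta$, we have
$F(t)\leq C+C\sum_{t_i<t}(1+(t-t_i)^2)e^{-b(t-t_i)}$. So (c) holds as soon as
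$N$ has a finite mean rate.\hfill$\square$
\end{remark}

\section{The bootstrap}\label{sec:boot}

Let the bootstrap true value $\theta_T^*\in\Theta$ be a function of the data,
for instance the unrestricted or a restricted MLE. Algorithm~1 of CLRS can be
written as follows.

\begin{algorithm}[FIB]\mbox{}

\noindent(i) Draw a unit-rate Poisson process $Q^*$, independent of the data.

\smallskip\noindent(ii) Set
$N^*(t):=Q^*\big(\int_0^t\lambda(\tau;\theta_T^*)\,d\tau\big)$ for
$t\in[0,T]$.

\smallskip\noindent(iii) With $\lambda_\theta$ still computed from the original
events, let $\hat\theta_T^*$ be any measurable maximizer over $\Theta$ of
\[
\ell_T^*(\theta):=\int_0^T\log\lambda_\theta\,dN^*-\int_0^T\lambda_\theta\,dt,
\]
and set $LR_T^*:=2(\ell_T^*(\hat\theta_T^*)-\ell_T^*(\theta_T^*))$.
\end{algorithm}

Given the data, $N^*$ is a Poisson process with intensity
$\lambda(t;\theta_T^*)$.

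\section{Validity of the bootstrap}\label{sec:valid}

Throughout, Assumption~\ref{ass:main} holds and $\theta_T^*\to_p\theta_0$, at
any rate. We may and do suppose that $\theta_T^*\in B_\rho$. Indeed, resetting
$\theta_T^*$ to $\theta_0$ when it falls outside $B_\rho$ changes the bootstrap
only on a set of data whose probability tends to zero.

\subsection{Preliminaries}

Let $(N_T,\theta_T,\mathcal{G}_t)$, $0\leq t\leq T$, stand for either of
\begin{equation}\label{eq:cases}
(N,\ \theta_0,\ \mathcal{F}_t)\qquad\text{and}\qquad
\big(N^*,\ \theta_T^*,\ \sigma(\mathcal{F}_T;\,N^*(\tau),\tau\leq t)\big).
\end{equation}
In both cases $\theta_T$ is $\mathcal{G}_0$-measurable,
$\theta_T\to_p\theta_0$, every $\lambda_\theta$ is
$\mathcal{G}_t$-predictable, and $N_T$ has $\mathcal{G}_t$-intensity $\lT$. Put
$dM_T:=dN_T-\lT dt$.

We use one standard fact about counting processes
\citep[Chs.~II--III]{B1981}. If $g$ is predictable and
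$E\int_0^T|g|\lT dt<\infty$, then $\int_0^tg\,dM_T$ is a martingale, and
\begin{equation}\label{eq:iso}
E\Big|\int_0^Tg\,dM_T\Big|^2=E\int_0^T|g|^2\lT\,dt
\end{equation}
whenever the right side is finite.

Define the time average and the weighted event average of a process $g$ by
\[
\AT g:=\frac1T\int_0^Tg\,dt,\qquad
\WT g:=\frac1T\int_0^T\frac{g}{\lT}\,dN_T .
\]
The weight cancels the intensity. Hence, if $g$ is stationary, predictable and
integrable,
\begin{equation}\label{eq:mean}
E\WT g=E\AT g=Eg(0),
\end{equation}
however $\theta_T$ depends on the data.

Call a family of processes $f(s)=f(t;s)$, indexed by $s$ in a compact Euclidean
set, \emph{dominated} if $f(t;s)$ is a fixed measurable function of
$\lambda(t;\cdot)$ and $s$, is continuous in $s$, and satisfies
$|f(t;s)|\leq CF(t)$. Its mean $\bar f(s):=Ef(0;s)$ is then continuous, by
dominated convergence.

\begin{lemma}\label{lem:lln}
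For every dominated family, in both cases of \eqref{eq:cases},
\[
E\sup_s|\AT f(s)-\bar f(s)|\to0\qquad\text{and}\qquad
E\sup_s|\WT f(s)-\bar f(s)|\to0 .
\]
\end{lemma}

\subsection{Validity of the FIB}

The normalized score at $\theta_T$ is
\[
Z_T:=T^{-1/2}\int_0^T\frac{\dot\lambda_{\theta_T}}{\lT}\,dM_T
=T^{1/2}(\WT-\AT)\dot\lambda_{\theta_T}.
\]

\begin{lemma}\label{lem:clt}
For every $a\in\mathbb{R}^d$, in both cases of \eqref{eq:cases},
$E(e^{\ii a'Z_T}\mid\mathcal{G}_0)\to e^{-a'Ia/2}$ in $L^1$.
\end{lemma}

By Remark~\ref{rem:compare}(i), the next result contains Theorem~3 of CLRS.

\begin{theorem}\label{th:FIB}
Let Assumption~\ref{ass:main} hold and let $\theta_T^*\to_p\theta_0$. Then, as
$T\to\infty$,
$T^{1/2}(\hat\theta_T-\theta_0)\to_d\mathcal{N}(0,I^{-1})$ and
$LR_T\to_d\chi^2_d$, and the FIB satisfies
\begin{gather}
\sup_{x\in\mathbb{R}^d}\Big|P^*\big(T^{1/2}(\hat\theta_T^*-\theta_T^*)\leq x\big)
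-P\big(T^{1/2}(\hat\theta_T-\theta_0)\leq x\big)\Big|\to_p0,
\label{eq:valid}\\
LR_T^*\dstar\chi^2_d .\label{eq:LR}
\end{gather}
\end{theorem}

\begin{remark}
The theorem concerns maximizers over all of $\Theta$, as in the algorithm.
Lemma~A.1 of CLRS concerns the maximizer in a fixed neighborhood of
$\theta_0$. Consistency of the global maximizer is Step~1 of our
proof.\hfill$\square$
\end{remark}

\subsection{A complement on the recursive bootstrap}

CLRS also study the `recursive intensity bootstrap' (RIB). In the stationary
version used in their proofs, the bootstrap sample is drawn from the model at
$\theta_T^*$, and the likelihood is computed from that sample alone. The law of
the process $\lambda(t;\cdot)$ now varies with $\theta_T^*$, and we assume that
it does so continuously. Let $\mathcal{X}$ be the set of functions of $\theta$
described in Assumption~\ref{ass:main}(b), with the norm $\|\cdot\|$ that
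defines $F$. Put $X(t):=\lambda(t;\cdot)$, so that $F(t)=\|X(t)\|$.

\begin{assumption}\label{ass:RIB}
For $\vartheta$ near $\theta_0$ there is a stationary law $P_\vartheta$,
measurable in $\vartheta$, under which $N$ has intensity $\lambda_\vartheta$
and Assumption~\ref{ass:main}(b) holds; $P_{\theta_0}$ is the law of the data.
As $\vartheta\to\theta_0$, we have $E_\vartheta F(0)\to EF(0)$ and, for each
$t$, the $P_\vartheta$-law of $(X(0),X(t))$ converges weakly on $\mathcal{X}^2$
to its $P_{\theta_0}$-law.
\end{assumption}

\begin{theorem}\label{th:RIB}
Let Assumptions~\ref{ass:main} and~\ref{ass:RIB} hold and let
$\theta_T^*\to_p\theta_0$. Then \eqref{eq:valid} and \eqref{eq:LR} hold for the
RIB that draws its sample from $P_{\theta_T^*}$.
\end{theorem}

\begin{remark}
The RIB theorem of CLRS, their Theorem~4, is stated under domination conditions
that differ from Assumption~\ref{ass:RIB}. We do not claim that it is a special
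case of Theorem~\ref{th:RIB}. Theorem~\ref{th:FIB} does not depend on this
subsection.\hfill$\square$
\end{remark}

\section{Conclusions}\label{sec:concl}

Validity of the FIB follows from one law of large numbers, a central limit
theorem for the score, and an upper bound for the log-likelihood that is exact
near the generating parameter. The same argument gives the limit theory for the
original sample. Under Assumption~\ref{ass:main}, the bootstrap thus requires
nothing further than consistency of $\theta_T^*$. The non-parametric schemes of
CLRS are not covered: their events do not have intensity $\lT$, on which
\eqref{eq:mean} rests.

\begin{thebibliography}{99}

\bibitem[Baddeley et~al.(2005)]{BTMH2005}
Baddeley, A., R. Turner, J. M\o ller and M. Hazelton (2005). Residual analysis
for spatial point processes. \emph{Journal of the Royal Statistical Society B}
67, 617--666.

\bibitem[Bonnet et~al.(2024)]{BDS2024}
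Bonnet, A., C. Dion-Blanc and M. Sadeler-Perrin (2024). Testing procedures
based on maximum likelihood estimation for marked Hawkes processes.
arXiv:2410.05008.

\bibitem[Br\'emaud(1981)]{B1981}
Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}.
Springer.

\bibitem[Cavaliere et~al.(2023)]{CLRS2023}
Cavaliere, G., Y. Lu, A. Rahbek and J. St\ae rk-\O stergaard (2023). Bootstrap
inference for Hawkes and general point processes. \emph{Journal of
Econometrics} 235, 133--165. Numbering refers to arXiv:2104.03122, version of
September 2021.

\bibitem[Clinet and Yoshida(2017)]{CY2017}
Clinet, S. and N. Yoshida (2017). Statistical inference for ergodic point
processes and application to limit order book. \emph{Stochastic Processes and
their Applications} 127, 1800--1839.

\bibitem[Engle and Russell(1998)]{ER1998}
Engle, R.F. and J.R. Russell (1998). Autoregressive conditional duration: a new
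model for irregularly spaced transaction data. \emph{Econometrica} 66,
1127--1162.

\bibitem[Glaeser(1963)]{G1963}
Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable.
\emph{Annales de l'Institut Fourier} 13(2), 203--210.

\bibitem[Hawkes(1971)]{H1971}
Hawkes, A.G. (1971). Spectra of some self-exciting and mutually exciting point
processes. \emph{Biometrika} 58, 83--90.

\bibitem[Jacod and Shiryaev(2003)]{JS2003}
Jacod, J. and A.N. Shiryaev (2003). \emph{Limit Theorems for Stochastic
Processes}, 2nd ed. Springer.

\bibitem[Jennrich(1969)]{J1969}
Jennrich, R.I. (1969). Asymptotic properties of non-linear least squares
estimators. \emph{Annals of Mathematical Statistics} 40, 633--643.

\bibitem[Jensen and Rahbek(2004)]{JR2004}
Jensen, S.T. and A. Rahbek (2004). Asymptotic inference for nonstationary
GARCH. \emph{Econometric Theory} 20, 1203--1226.

\bibitem[Kling and Vetter(2024)]{KV2024}
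Kling, J.C.F. and M. Vetter (2024). On goodness-of-fit testing for
self-exciting point processes. arXiv:2407.09130.

\bibitem[Kutoyants(1998)]{K1998}
Kutoyants, Yu.A. (1998). \emph{Statistical Inference for Spatial Poisson
Processes}. Springer.

\bibitem[Le~Cam(1970)]{LC1970}
Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of
maximum likelihood estimates. \emph{Annals of Mathematical Statistics} 41,
802--828.

\bibitem[Ogata(1978)]{O1978}
Ogata, Y. (1978). The asymptotic behaviour of maximum likelihood estimators for
stationary point processes. \emph{Annals of the Institute of Statistical
Mathematics} 30, 243--261.

\bibitem[Puri and Tuan(1986)]{PT1986}
Puri, M.L. and P.D. Tuan (1986). Maximum likelihood estimation for stationary
point processes. \emph{Proceedings of the National Academy of Sciences USA} 83,
541--545.

\bibitem[Stoyan and Grabarnik(1991)]{SG1991}
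Stoyan, D. and P. Grabarnik (1991). Second-order characteristics for stochastic
structures connected with Gibbs point processes. \emph{Mathematische
Nachrichten} 151, 95--100.

\bibitem[van~der Vaart(1998)]{V1998}
van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[Wong and Shen(1995)]{WS1995}
Wong, W.H. and X. Shen (1995). Probability inequalities for likelihood ratios
and convergence rates of sieve MLEs. \emph{Annals of Statistics} 23, 339--362.

\end{thebibliography}

\appendix

\section*{Appendix}

Appendices~\ref{app:aux} and~\ref{app:FIB} prove Theorem~\ref{th:FIB}, treating
the two cases of \eqref{eq:cases} together. Appendix~\ref{app:RIB} proves
Theorem~\ref{th:RIB}.

\section{Auxiliary results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:lln}}

We may take $f$ real-valued. Let $\lmin:=\min_\Theta\lambda_\theta>0$. Fix $s$,
put $g:=f(s)$, and let $g_m$ be $g$ clipped to the interval
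$[-m\lmin^{1/2},m\lmin^{1/2}]$. By \eqref{eq:iso},
$(\WT-\AT)g_m=T^{-1}\int_0^T(g_m/\lT)\,dM_T$ has second moment at most $m^2/T$.
Applying \eqref{eq:mean} to $|g-g_m|$, we get
\begin{equation}\label{eq:point}
E|\WT g-\bar f(s)|\leq E|\AT g-\bar f(s)|+mT^{-1/2}+2E|g(0)-g_m(0)| .
\end{equation}
The first term on the right vanishes as $T\to\infty$, by the $L^1$ ergodic
theorem. The last vanishes as $m\to\infty$, by dominated convergence. This
gives convergence for each $s$.

Now let $s_1,\dots,s_J$ be a $\delta$-net of the index set, and put
$\omega_\delta:=\sup_{|s-\tilde s|\leq\delta}|f(s)-f(\tilde s)|\leq CF$. By
\eqref{eq:mean},
\begin{equation}\label{eq:net}
E\sup_s|\WT f(s)-\bar f(s)|\leq\sum_{j=1}^JE|\WT f(s_j)-\bar f(s_j)|
+E\omega_\delta(0)+\sup_{|s-\tilde s|\leq\delta}|\bar f(s)-\bar f(\tilde s)|,
\end{equation}
and likewise for $\AT$. Let $T\to\infty$ and then $\delta\to0$, using dominated
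convergence once more.\qed

\subsection{Three bounds}

For $\theta\in B_{2\rho}$, the point $\theta-\rho\dot\lambda_\theta/F$ lies in
$B_{3\rho}$, and the intensity there is positive. Taylor's formula and
$\rho\leq1$ give
\[
0<\lambda_\theta-\frac{\rho|\dot\lambda_\theta|^2}{F}
+\frac{\rho^2|\dot\lambda_\theta|^2}{2F}
\leq\lambda_\theta-\frac{\rho|\dot\lambda_\theta|^2}{2F}.
\]
This is Glaeser's inequality,
\begin{equation}\label{eq:glaeser}
|h_\theta|=|\dot\lambda_\theta|^2/\lambda_\theta\leq2F/\rho,
\qquad\theta\in B_{2\rho}.
\end{equation}
The gradient of $\lambda_\theta^{1/2}$ has squared norm $|h_\theta|/4$, so
\begin{equation}\label{eq:lip}
(\lambda_\theta^{1/2}-\lambda_\vartheta^{1/2})^2\leq CF|\theta-\vartheta|^2,
\qquad\theta,\vartheta\in B_{2\rho}.
\end{equation}
Finally, the family $f(r):=F\min\{1,r(F/\lmin)^{1/2}\}$, $r\in[0,1]$, is
dominated and $\bar f(0)=0$. Lemma~\ref{lem:lln} gives
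$E\AT f(T^{-1/2})\to0$, and hence the Lindeberg-type bound
\begin{equation}\label{eq:lind}
E\eta_T\to0,\qquad\text{where}\quad
\eta_T:=\AT\Big[F\min\Big\{1,\Big(\frac{F}{T\lT}\Big)^{1/2}\Big\}\Big].
\end{equation}

\section{Proofs for the fixed intensity bootstrap}\label{app:FIB}

\subsection{Proof of Lemma~\ref{lem:clt}}

Put $\sigma^2:=a'Ia$, $g:=T^{-1/2}a'\dot\lambda_{\theta_T}/\lT$ and
$V(t):=\int_0^tg^2\lT d\tau$, so that $a'Z_T=\int_0^Tg\,dM_T$. By
\eqref{eq:glaeser}, the family $h_\theta$, $\theta\in B_\rho$, is dominated and
$g^2\leq CF/(T\lT)$. Lemma~\ref{lem:lln} gives
$V(T)=a'(\AT h_{\theta_T})a\to_p\sigma^2$. Since
$|e^{\ii x}-1-\ii x+x^2/2|\leq x^2\min(1,|x|)$,
\begin{equation}\label{eq:exponent}
\Big|\int_0^T(e^{\ii g}-1-\ii g)\lT\,dt+\tfrac12V(T)\Big|\leq C\eta_T\to_p0 .
\end{equation}
The predictable process $\tilde g:=g\,\mathbb{I}(V\leq\sigma^2+1)$ satisfies
$\int_0^T\tilde g^2\lT dt\leq\sigma^2+1$, and it equals $g$ on $[0,T]$ with
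probability tending to one. Define
\[
Y(t):=\exp\Big\{\ii\int_0^t\tilde g\,dN_T
-\int_0^t(e^{\ii\tilde g}-1)\lT\,d\tau\Big\}.
\]
Checking at and between the events shows that
$dY(t)=Y(t-)(e^{\ii\tilde g(t)}-1)\,dM_T(t)$. Also
$|Y|\leq e^{(\sigma^2+1)/2}$, because $1-\cos x\leq x^2/2$. Thus $Y$ is a
martingale and $E(Y(T)\mid\mathcal{G}_0)=1$. By \eqref{eq:exponent},
$Y(T)=\exp\{\ii a'Z_T+\sigma^2/2+o_p(1)\}$, so bounded convergence gives
$E|e^{\ii a'Z_T}-e^{-\sigma^2/2}Y(T)|\to0$. Conditioning on $\mathcal{G}_0$
proves the lemma.\qed

\subsection{Proof of Theorem~\ref{th:FIB}}

Let $D_T(\theta)$ be the log-likelihood of $N_T$ at $\theta$ minus its value at
$\theta_T$, and let $\check\theta_T$ be the maximizer, that is, $\hat\theta_T$
or $\hat\theta_T^*$. With $\phi(y):=y-1-\log y\geq0$ and
$G_T(\theta):=(\WT-\AT)\lambda_\theta$, we have the identity
\[
D_T(\theta)=T\big\{G_T(\theta)-G_T(\theta_T)
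-\WT[\lT\phi(\lambda_\theta/\lT)]\big\}.
\]
Truncate the ratio from below by setting
$k(\vartheta,\theta):=\lambda_\vartheta\,
\phi\big(\tfrac12\vee(\lambda_\theta/\lambda_\vartheta)\big)$. As $\phi$
decreases on $(0,1]$,
\begin{equation}\label{eq:major}
D_T(\theta)\leq U_T(\theta):=T\big\{G_T(\theta)-G_T(\theta_T)
-\WT k(\theta_T,\theta)\big\},
\end{equation}
with equality unless $\lambda_\theta<\lT/2$ at some event of $N_T$.

The function $\phi(\tfrac12\vee y)/(y^{1/2}-1)^2$ has finite limits at $0$, $1$
and $\infty$, so it is bounded. Hence
\begin{equation}\label{eq:kbound}
0\leq k(\vartheta,\theta)
\leq C(\lambda_\theta^{1/2}-\lambda_\vartheta^{1/2})^2\leq CF,
\end{equation}
and $k$ is dominated on $\Theta^2$. Since $\int_0^TF\,dt<\infty$ almost surely,
$G_T$ may be differentiated twice under the integral. The definition of $Z_T$,
and Lemma~\ref{lem:lln} applied to $\lambda_\theta$ and $\ddot\lambda_\theta$,
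give
\begin{equation}\label{eq:G}
\dot G_T(\theta_T)=T^{-1/2}Z_T,\qquad
\sup_\Theta|G_T|\to_p0,\qquad\sup_{B_{2\rho}}|\ddot G_T|\to_p0 .
\end{equation}

\medskip\noindent\emph{Step 1: consistency.}
By \eqref{eq:major}, \eqref{eq:G}, Lemma~\ref{lem:lln} and the uniform
continuity of $\bar k$,
\[
0\leq T^{-1}D_T(\check\theta_T)\leq-\bar k(\theta_0,\check\theta_T)+o_p(1).
\]
The function $\bar k(\theta_0,\cdot)$ is continuous on the compact set
$\Theta$, and by Assumption~\ref{ass:main}(d) it is positive except at
$\theta_0$. Therefore $\check\theta_T\to_p\theta_0$.

\medskip\noindent\emph{Step 2: the upper bound is asymptotically quadratic.}
We claim that, for any random vectors $u_T=o_p(T^{1/2})$,
\begin{equation}\label{eq:quad}
U_T(\theta_T+T^{-1/2}u_T)=u_T'Z_T-\tfrac12u_T'Iu_T+o_p(1)|u_T|^2 .
\end{equation}
Let $\psi(y):=\phi(\tfrac12\vee y)/(y-1)^2$, which is continuous once we set
$\psi(1):=\tfrac12$. For $\vartheta\in B_\rho$, $|w|=1$ and $0\leq r\leq\rho$,
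define
\[
q(\vartheta,w,r):=\frac1{\lambda_\vartheta}\,
\psi\Big(\frac{\lambda_{\vartheta+rw}}{\lambda_\vartheta}\Big)
\Big(\int_0^1w'\dot\lambda_{\vartheta+\tau rw}\,d\tau\Big)^2 .
\]
Then $q$ is continuous, $r^2q(\vartheta,w,r)=k(\vartheta,\vartheta+rw)$ and
$q(\vartheta,w,0)=\tfrac12w'h_\vartheta w$. By \eqref{eq:kbound} and
\eqref{eq:lip}, $0\leq q\leq CF$, so $q$ is dominated. Write
$T^{-1/2}u_T=r_Tw_T$ with $|w_T|=1$ and $0\leq r_T\to_p0$. On the event
$\{r_T\leq\rho\}$, Lemma~\ref{lem:lln} and the uniform continuity of $\bar q$
give
\[
T\,\WT k(\theta_T,\theta_T+r_Tw_T)=|u_T|^2\,\WT q(\theta_T,w_T,r_T)
=|u_T|^2\big\{\tfrac12w_T'Iw_T+o_p(1)\big\}.
\]
By Taylor's formula and \eqref{eq:G},
$T\{G_T(\theta_T+r_Tw_T)-G_T(\theta_T)\}=u_T'Z_T+o_p(1)|u_T|^2$. This proves
\eqref{eq:quad}.

\medskip\noindent\emph{Step 3: the upper bound is exact near $\theta_T$.}
Fix $m>0$ and let $|\theta-\theta_T|\leq mT^{-1/2}\leq\rho$. At any time at
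which $\lambda_\theta<\lT/2$, \eqref{eq:lip} gives
$(1-2^{-1/2})^2\lT\leq CFm^2/T$. Hence $T\lT\leq cF$ at that time, with a
constant $c\geq1$ that depends only on $m$ and $\rho$. The expected number of
events at which the last inequality holds is
\[
E\int_0^T\lT\,\mathbb{I}(T\lT\leq cF)\,dt\leq c^{3/2}E\eta_T\to0,
\]
by \eqref{eq:lind}. So, with probability tending to one, $D_T=U_T$ on the whole
ball $|\theta-\theta_T|\leq mT^{-1/2}$.

\medskip\noindent\emph{Step 4: completing the square.}
Put $u_T:=T^{1/2}(\check\theta_T-\theta_T)$ and $v_T:=I^{-1}Z_T$. Then
$u_T=o_p(T^{1/2})$ by Step~1. By Lemma~\ref{lem:clt},
$Z_T\to_dZ\sim\mathcal{N}(0,I)$, so $v_T=O_p(1)$. By Step~3 and
\eqref{eq:major}, with probability tending to one,
\[
U_T(\theta_T+T^{-1/2}v_T)=D_T(\theta_T+T^{-1/2}v_T)
\leq D_T(\check\theta_T)\leq U_T(\check\theta_T).
\]
Applying \eqref{eq:quad} at both ends yields
\[
v_T'Iv_T+o_p(1)\leq2D_T(\check\theta_T)
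\leq v_T'Iv_T-(u_T-v_T)'I(u_T-v_T)+o_p(1)|u_T|^2 .
\]
Since $I$ is positive definite and $|u_T|^2\leq2|u_T-v_T|^2+O_p(1)$, this
forces $u_T-v_T\to_p0$. Thus
\begin{equation}\label{eq:final}
T^{1/2}(\check\theta_T-\theta_T)=I^{-1}Z_T+o_p(1),\qquad
2D_T(\check\theta_T)=Z_T'I^{-1}Z_T+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 5: limit laws.}
For the original sample, \eqref{eq:final} and $Z_T\to_dZ$ give the first two
assertions. For the bootstrap sample, conditioning on $\mathcal{G}_0$ is
conditioning on the data. By Lemma~\ref{lem:clt}, Fourier inversion and
dominated convergence, $E^*\zeta(Z_T)\to E\zeta(Z)$ in $L^1$ for every smooth,
compactly supported $\zeta$. Countably many such $\zeta$ determine weak
convergence. Each remainder $R_T$ in \eqref{eq:final} satisfies
$E\,P^*(|R_T|>\epsilon)\to0$ for all $\epsilon>0$. So every sequence
$T\to\infty$ has a subsequence along which, for almost all data, $Z_T$
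converges in law to $Z$ and $R_T$ tends to zero in probability under $P^*$.
Slutsky's lemma along these subsequences gives \eqref{eq:LR} and
$T^{1/2}(\hat\theta_T^*-\theta_T^*)\dstar\mathcal{N}(0,I^{-1})$. The limit
distribution function is continuous, so both distribution functions in
\eqref{eq:valid} converge to it uniformly, by P\'olya's theorem. This proves
\eqref{eq:valid}.\qed

\section{Proof for the recursive intensity bootstrap}\label{app:RIB}

We prove Theorem~\ref{th:RIB} by the customary reduction to non-random
parameter sequences; see e.g.\ \citet{KV2024}. Take any sequence $T\to\infty$
and non-random $\theta_T\to\theta_0$, and consider the triple
$(N,\theta_T,\mathcal{F}_t)$ under $P_{\theta_T}$. It has all the properties
listed after \eqref{eq:cases}. Beyond these, the arguments leading to
\eqref{eq:final} use the law of $X$ only through Lemma~\ref{lem:lln}. We check
that lemma for the families to which it was applied, with $\bar f$ still the
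mean under $P_{\theta_0}$.

These families are $\lambda_\theta$, $\ddot\lambda_\theta$, $h_\theta$, $k$,
$q$ and the family preceding \eqref{eq:lind}. By its formula, each is a jointly
continuous function of $X(t)$ and $s$, bounded by $C\|X(t)\|$. Hence $g$, $g_m$
and $\omega_\delta$ in \eqref{eq:point} and \eqref{eq:net} are continuous
functions of $X(t)$ with a bound of the same form. Assumption~\ref{ass:RIB}
gives weak convergence and uniform integrability, so the $P_{\theta_T}$-mean of
any such function tends to its $P_{\theta_0}$-mean. Both inequalities hold
under $P_{\theta_T}$, and it remains only to show that
$E_{\theta_T}|\AT g-Eg(0)|\to0$.

By uniform integrability we may clip $g$ at a large constant and then center
it. So let $g$ be a bounded continuous function of $X(t)$ with $Eg(0)=0$.
Cutting $[0,T]$ into blocks of length $n$ and using stationarity,
\[
E_{\theta_T}|\AT g|\leq
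\Big(\frac1{n^2}\int_0^n\!\!\int_0^nE_{\theta_T}[g(0)g(|t-\tau|)]\,dt\,d\tau\Big)^{1/2}
+\frac{n\sup|g|}{T}.
\]
As $T\to\infty$, the right side tends to $(E(\mathbb{A}_ng)^2)^{1/2}$, by
Assumption~\ref{ass:RIB} and bounded convergence. This limit vanishes as
$n\to\infty$, by the ergodic theorem under $P_{\theta_0}$.

Thus Lemma~\ref{lem:clt} and \eqref{eq:final} hold under $P_{\theta_T}$. Let
$\Delta_T(\vartheta)$ be the sum of the Kolmogorov distances from the
$P_\vartheta$-laws of $T^{1/2}(\hat\theta_T-\vartheta)$ and
$2(\ell_T(\hat\theta_T)-\ell_T(\vartheta))$ to $\mathcal{N}(0,I^{-1})$ and
$\chi^2_d$, respectively. As the sequences were arbitrary, P\'olya's theorem
shows that $\Delta_T(\vartheta)\to0$ when $T\to\infty$ and
$\vartheta\to\theta_0$ jointly. Therefore $\Delta_T(\theta_T^*)\to_p0$ and
$\Delta_T(\theta_0)\to0$, which give \eqref{eq:valid} and \eqref{eq:LR}.\qed

\end{document}
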